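# Outlier Robustness Under Sparse Regularization With a Single Test Vector

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimizing a 1-norm data-fit with a sparse regularization can remove outliers exactly. Traonmilin, Ladjal and Almansa characterized this behaviour by a non-concentration property, and stated that a restricted isometry property of order $3K,3S$ guarantees it for $K$ outliers and $S$-sparse signals. In this article, we give short and self-contained proofs. The characterization is obtained in full from one triangle inequality. For the sufficient condition, we apply the restricted isometry property once, to a single pair of vectors, with no splitting into groups and no convex decomposition. This second statement is false for some pairs $K,S$. We prove it, with the original order and constant, for exactly the pairs for which it is true: those with $1/16<K/S<16$. For all pairs, we show that the same hypothesis gives exact recovery after a rescaling of the regularization parameter.

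**Keywords** outliers, sparse regularization, restricted isometry property, null space property, regularization parameter

## 1 Introduction

Exact recovery by $L^1$ minimization is usually established in two steps. Recovery is first shown to be equivalent to a property of a null space (Gribonval and Nielsen 2003; Cohen et al. 2009). This property is then deduced from a Restricted Isometry Property (RIP) (Candès and Tao 2005). Motivated by multi-image super-resolution, Traonmilin et al. (2015) follow these steps with two sparsities, $K$ for the outliers and $S$ for the signal. Their Theorem 4 is the equivalence. Their Theorem 5, which carries most of the difficulty, is the RIP condition.

We know of two methods for the second step. The first sorts a vector of the null space, cuts it into consecutive groups, compares each group with the previous one, and adds up one RIP estimate per group. Traonmilin et al. (2015) use this method, as does Li (2013) for a similar problem with two sparsities. The second writes the tail of the vector as a convex combination of sparse vectors (Cai and Zhang 2014; Xu and Xu 2013). It gives sharp constants, but the proof of Cai and Zhang needs an induction for the decomposition, a quadratic identity between the pieces, and a tuned parameter. It was extended to general models by Traonmilin and Gribonval (2018), and recent sharp results still rely on this decomposition (Zhang 2026).

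This raises the question studied here: does the tail have to be decomposed at all? We show that it does not. The tail enters the argument through one linear form only. It can therefore be replaced by one sparse vector on which this form is at least as large.

### 1.1 Outline and contributions

In **Section 2**, we recall the model and the known guarantees. In **Section 3**, we prove Theorem 4 of Traonmilin et al. (2015) in full. We then prove their Theorem 5 for $1/16<K/S<16$, and give a version with a rescaled regularization parameter that holds for all $K,S$. In **Section 4**, we give a counterexample to their Theorem 5 for every remaining pair. The unrestricted statement thus cannot be proved, and our range is the largest possible. Finally, in **Section 5**, we recover the sharp bound of Cai and Zhang (2014) in a few lines. No proof relies on a cited result.

## 2 Acquisition Model

### 2.1 Forward model

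A signal $u_0\in\mathbb R^M$ is observed through a real $N\times M$ matrix $A$ of rank $M$:
$$w=Au_0+n_T .$$
Here $n_T$ is an arbitrary vector $n$ set to zero outside the support $T$ of the outliers. The signal is regular in the sense that $\Psi u_0$ is sparse, where $\Psi$ is an $N'\times M$ matrix.

### 2.2 Variational formulation and previous results

For $\lambda\ge0$, the signal is estimated by minimizing
$$\|Au-w\|_1+\lambda\|\Psi u\|_1=\left\|A_r^\lambda u-\begin{pmatrix}w\\0\end{pmatrix}\right\|_1,\qquad A_r^\lambda=\begin{pmatrix}A\\ \lambda\Psi\end{pmatrix}. \tag{1}$$

RIP conditions with two sparsities have been studied in several places. Li (2013) obtains recovery when the two blocks have a relative weight comparable to $\sqrt{K/S}$. Bastounis and Hansen (2014) show that, without weights, the RIP constant must depend on the ratio of the sparsities. The need for some restriction on $K/S$ is therefore known from their work. Traonmilin and Gribonval (2018) remove this dependence with weights, for any number of blocks.

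With the RIP constant considered below and no weights, the conditions of the last two papers cover ratios below $49/16$ and $7/2$ respectively. The condition quoted in Zhang et al. (2017, Theorem II.2) covers ratios below $41/8$. These three results need the RIP only at order $2K,2S$. To our knowledge, the exact range at order $3K,3S$ had not been determined.

## 3 Forgiveness Under Sparse Regularization

### 3.1 Definitions

We use the terminology of Traonmilin et al. (2015). Let $\mathcal T$ and $\mathcal L$ be families of supports in $\mathbb R^N$ and $\mathbb R^{N'}$. Let $\mathcal T'$ be the family of their concatenations $T'=(T,L)$.

**Definition 1 (Forgiveness.)** The matrix $A_r^\lambda$ is $\mathcal T'$-forgiving if $u_0$ is the only minimizer of $\|A_r^\lambda u-(A_r^\lambda u_0+e)\|_1$, for every $u_0$ and every $e$ supported in a member of $\mathcal T'$.

The matrix $A$ is $\mathcal T$-forgiving on $\lambda\Psi,\mathcal L$-sparse solutions if $u_0$ is the only minimizer of (1), for every $n$, every $T\in\mathcal T$, and every $u_0$ with $\Psi u_0$ supported in a member of $\mathcal L$.

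**Definition 2 (Non-Concentration Property.)** A subspace has the $\mathcal T'$-NCP if $\|v_{T'}\|_1<\|v_{T'^c}\|_1$ for all its nonzero vectors $v$ and all $T'\in\mathcal T'$.

We write $x^{(1)}\in\mathbb R^N$ and $x^{(2)}\in\mathbb R^{N'}$ for the two blocks of $x\in\mathbb R^{N+N'}$, and likewise for supports. A support is $K,S$-sparse if it has at most $K$ elements in the first block and at most $S$ in the second. A vector is $K,S$-sparse if its support is. For this family of supports, we speak of the $K,S$-NCP and of $K,S$-forgiveness. Throughout, $1\le K\le N$ and $1\le S\le N'$.

**Definition 3 (Restricted Isometry Property.)** A matrix $B$ has the RIP of order $m_1,m_2$ with constant $\delta\in(0,1)$ if
$$(1-\delta)\|z\|_2\le\|Bz\|_2\le(1+\delta)\|z\|_2$$
for every $m_1,m_2$-sparse vector $z$.

An annihilator of $A_r^\lambda$ is a matrix $B$ of full row rank with $\ker B=\mathrm{Im}\,A_r^\lambda$. We set
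$$\delta_*=\frac{\sqrt2-1}{\sqrt2+1}.$$

### 3.2 Forgiveness and the Non-Concentration Property

The following is Theorem 4 of Traonmilin et al. (2015), who assume that $\Psi$ is invertible. The idea is the classical null space argument. Applied directly, it gives the three equivalences at once, with no reduction to the unregularized case.

**Theorem 1** *If $\Psi$ is surjective, the following are equivalent:*

1. *$A$ is $\mathcal T$-forgiving on $\lambda\Psi,\mathcal L$-sparse solutions.*
2. *$A_r^\lambda$ is $\mathcal T'$-forgiving.*
3. *$\mathrm{Im}\,A_r^\lambda$ has the $\mathcal T'$-NCP.*

*For any $\Psi$, we have $2\Leftrightarrow3\Rightarrow1$.*

*Proof* Write $u=u_0+d$ and $v=A_r^\lambda d$, so that $v\ne0$ exactly when $d\neq0$. In both 1 and 2, the objective is $\|v-e\|_1$ with $e$ supported in some $T'=(T,L)$. In 2 the vector $e$ is arbitrary, and in 1 it is $(n_T,-\lambda\Psi u_0)$. Forgiveness means that the left side of
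$$\|v-e\|_1-\|e\|_1\ \ge\ \|v_{T'^c}\|_1-\|v_{T'}\|_1 \tag{2}$$
is positive for all $v\ne0$. The NCP means that the right side is. Since (2) is the triangle inequality on $T'$, 3 implies 1 and 2.

Conversely, (2) is an equality for $e=v_{T'}$. This choice is always allowed in 2. If $\Psi$ is surjective, it is also allowed in 1: take $n=Ad$ and $u_0$ with $\Psi u_0=-(\Psi d)_L$. □

### 3.3 From the Restricted Isometry Property to forgiveness

Let $B$ have the RIP of order $m_1,m_2$ with constant $\delta$, and set
$$E=I-\frac{B^{\mathsf T}B}{1+\delta^2},\qquad \rho=\frac{2\delta}{1+\delta^2}.$$
Then $Ex=x$ for $x\in\ker B$. Squaring the RIP inequalities gives
$$|\langle Ez,z\rangle|\le\rho\|z\|_2^2\quad\text{for every } m_1,m_2\text{-sparse } z. \tag{3}$$
If $\delta\le\delta_*$, then $\delta+\delta^{-1}\ge6$. In this case $\rho\le1/3$, that is, $\rho^{-2}-1\ge8$.

#### *3.3.1 The test vector*

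**Lemma 1** *Let $E$ be a symmetric matrix satisfying (3) with $\rho>0$, and let $Ex=x$. Split $x$ into a head $h=x_H$ and a tail $t=x_{H^c}$. For $j=1,2$, let $n_j$ be an integer with $0\le n_j\le m_j-|H^{(j)}|$, and suppose that*
$$\|t^{(j)}\|_\infty\le\alpha_j,\qquad \|t^{(j)}\|_1\le n_j\alpha_j .$$
*Then*
$$(\rho^{-2}-1)\|h\|_2^2\le\alpha_1\|t^{(1)}\|_1+\alpha_2\|t^{(2)}\|_1. \tag{4}$$

*Proof* Let $g=Eh$. We build a vector $y$ by moving the mass of the tail to where $|g|$ is largest. In block $j$, visit the coordinates outside $H$ in order of decreasing $|g_i|$. Give each the modulus $\alpha_j$ until the mass $\|t^{(j)}\|_1$ is spent, the last one receiving the remainder. Choose the signs so that $g_iy_i\ge0$, and set all other entries to zero.

The tail distributes the same mass under the same cap, so $\langle g,t\rangle\le\langle g,y\rangle$. At most $n_j$ coordinates are used in block $j$, so $h$ and $h+y$ lie on a common $m_1,m_2$-sparse support. By (3), the symmetric submatrix of $E$ on this support has norm at most $\rho$. Hence
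$$\|h\|_2^2=\langle h,Ex\rangle=\langle g,h+t\rangle\le\langle Eh,h+y\rangle\le\rho\,\|h\|_2\sqrt{\|h\|_2^2+\|y\|_2^2}. \tag{5}$$
This gives $(\rho^{-2}-1)\|h\|_2^2\le\|y\|_2^2$. Finally, $\|y^{(j)}\|_2^2\le\alpha_j\|y^{(j)}\|_1=\alpha_j\|t^{(j)}\|_1$. □

*Remark 1* The comparison $\langle g,t\rangle\le\langle g,y\rangle$ can be checked term by term. In a block with nonzero tail, let $\theta$ be the value of $|g_i|$ at the last coordinate used. Then $(|g_i|-\theta)(|y_i|-|t_i|)\ge0$ for every $i\notin H$ in the block. When we sum over $i$, the terms in $\theta$ cancel.

*Remark 2* Both ingredients are standard. The bound on $E$ is common in the analysis of thresholding algorithms (Foucart and Rauhut 2013, Chapter 6). The vector $y$ is the greedy solution of a fractional knapsack problem (Dantzig 1957).

Estimates of type (4) also underlie Cai and Zhang (2014) and Traonmilin and Gribonval (2018), and our argument can be seen as dual to theirs. They represent the tail as an average of sparse points of a polytope, whereas we maximize one linear form on that polytope. The single line (5) then replaces the decomposition, the quadratic identity and the parameter.

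#### *3.3.2 The sufficient condition*

The following is Theorem 5 of Traonmilin et al. (2015), restricted to the range of $K/S$ outside which it fails (see Section 4).

**Theorem 2** *Let $B$ be an annihilator of $A_r^\lambda$ having the RIP of order $3K,3S$ with constant $\delta\le\delta_*$. If $1/16<K/S<16$, then $\ker B$ has the $K,S$-NCP and $A_r^\lambda$ is $K,S$-forgiving.*

*Proof* By Theorem 1, we only need the NCP. The blocks play symmetric roles, so we assume $S\le K<16S$.

Suppose that a nonzero $x\in\ker B$ satisfies $\|x_{T^c}\|_1\le\|x_T\|_1$ for a $K,S$-sparse $T$. We can assume that $T$ selects the $K$ largest moduli of the first block and the $S$ largest of the second. Let $p$ and $q$ be the mean moduli of $x$ on $T^{(1)}$ and $T^{(2)}$.

For an integer $0\le r\le S$, let the head consist of $T^{(1)}$ and the $r$ largest entries on $T^{(2)}$. Then
$$\|h\|_2^2\ge Kp^2+rq^2,\qquad \|t\|_1\le \|x_T\|_1+(S-r)q=Kp+(2S-r)q. \tag{6}$$
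Set $n=3S-r$. If $n\le2K$, Lemma 1 applies with $n_1=n_2=n$ and $\alpha_1=\alpha_2=\max(\|t\|_\infty,\|t\|_1/n)$. It gives
$$8\|h\|_2^2\le\max\left(n\|t\|_\infty^2,\ \|t\|_1^2/n\right). \tag{7}$$

If $K<15S$, take $r=S$. Otherwise, take for $r$ the integer nearest to $2S/3$. In both cases $n\le2K$ and $r\ge S/2$, so $n\le5r$. Each entry of $t$ is dominated in modulus by $r$ entries of $h$, so $n\|t\|_\infty^2\le5\|h\|_2^2$. As $h\neq0$, the maximum in (7) must be its second term. By (6) and the Cauchy–Schwarz inequality,
$$8n\le\frac{\|t\|_1^2}{\|h\|_2^2}\le K+\frac{(2S-r)^2}{r},\qquad\text{hence}\qquad 16S-K\le\frac{(3r-2S)^2}{r}. \tag{8}$$
In the first case, this reads $K\ge15S$, a contradiction. In the second case, $|3r-2S|\le1\le16S-K$. We again have a contradiction, unless $r=1$ and $K=16S-1$.

This leaves $(K,S)=(15,1)$ and $(31,2)$. For these pairs, (8) forces equality in the Cauchy–Schwarz inequality. After scaling, $p=1$ and $q=2S-1$. We use (6) and (7) with another value of $r$:

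- For $(15,1)$, take $r=0$. Then $\|t\|_\infty\le1$, and we get $8\cdot15\le17^2/3$.
- For $(31,2)$, take $r=2$. Then $\|t\|_\infty\le3$, and we get $8\cdot49\le37^2/4$.

Both inequalities are false. □

#### *3.3.3 Choosing the regularization parameter*

The same hypothesis gives forgiveness for every pair $K,S$, provided that $\lambda$ is multiplied by a factor comparable to $\sqrt{K/S}$. This is the weighting used by Li (2013) and Traonmilin and Gribonval (2018).

**Theorem 3** *Let $\lambda,\mu>0$. Let $B$ be an annihilator of $A_r^\lambda$ having the RIP of order $3K,3S$ with constant $\delta\le\delta_*$. If*
$$\frac1{15}<\frac{\mu^2S}{\lambda^2K}<15,$$
*then $A_r^\mu$ is $K,S$-forgiving. In particular, this holds for $\mu=\lambda\sqrt{K/S}$.*

*Proof* Let $(k_1,k_2)=(K,S)$. Choose positive weights with $\omega_2/\omega_1=\mu/\lambda$ and $\min_jk_j\omega_j^2=1$. Then $k_1\omega_1^2+k_2\omega_2^2<16$.

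Suppose that $\mathrm{Im}\,A_r^\mu$ does not have the $K,S$-NCP. Then there is $x\in\ker B$ whose head $h$, made of the $k_j$ largest entries of each block, satisfies $\|h\|_2=1$ and
$$\sum_j\omega_j\|t^{(j)}\|_1\le\sum_j\omega_j\|h^{(j)}\|_1\le\sqrt{k_1\omega_1^2+k_2\omega_2^2}<4 .$$
We have $\|t^{(j)}\|_\infty\le k_j^{-1/2}\le\omega_j$ and $\|t^{(j)}\|_1<4/\omega_j\le4k_j\omega_j$. Lemma 1 therefore applies with $n_j=2k_j$ and $\alpha_j=2\omega_j$. It gives
$$8\le2\sum_j\omega_j\|t^{(j)}\|_1<8,$$
which is absurd. We conclude with Theorem 1. □

## 4 The case of unbalanced sparsities

We now show that Theorem 2 cannot be extended to any other pair $K,S$. Following Davies and Gribonval (2009), we use a matrix with orthogonal rows and a kernel of dimension one. We write $\mathbf 1_m$ for the column of $m$ ones.

**Proposition 1** *Let $\mu>0$ satisfy $\mu^2S/K\le1/16$ or $\mu^2S/K\ge16$. There exist $A$, $\Psi$ and an annihilator $B$ of $A_r^1$ such that $B$ has the RIP of order $3K,3S$ with constant $\delta_*$, while $\mathrm{Im}\,A_r^\mu$ does not have the $K,S$-NCP.*

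*Proof* In the first case, take $M=1$, $A=2\sqrt{S/K}\,\mathbf 1_K$ and $\Psi=\mathbf 1_{10S}$. Let $x$ be the column $A_r^1$. Let the rows of $B$ be an orthonormal basis of $x^\perp$, multiplied by $1+\delta_*$. Then
$$\|Bz\|_2^2=(1+\delta_*)^2\left(\|z\|_2^2-\frac{\langle z,x\rangle^2}{\|x\|_2^2}\right).$$
We have $\|x\|_2^2=14S$, and $\|x_U\|_2^2\le7S$ for every $3K,3S$-sparse support $U$. For $3K,3S$-sparse $z$, the bracket thus lies between $\|z\|_2^2/2$ and $\|z\|_2^2$. Since $(1+\delta_*)/\sqrt2=1-\delta_*$, this is the required RIP.

Let $T$ consist of the first block and $S$ coordinates of the second. The column $A_r^\mu$ has mass $2\sqrt{KS}+\mu S\ge9\mu S$ on $T$, and mass $9\mu S$ outside $T$. The NCP fails.

In the second case, exchange the blocks: take $A=\mathbf 1_{10K}$ and $\Psi=2\sqrt{K/S}\,\mathbf 1_S$. □

With $\mu=1$, both conclusions of Theorem 2 fail as soon as $K\ge16S$ or $S\ge16K$. For general $\mu$, the best constant in Theorem 3 lies between $15$ and $16$. We do not determine it.

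*Remark 3* The proof in Traonmilin et al. (2015) breaks down in their equation (22). That step uses the relation $Bx=0$ for each block of $x$ separately, although only the sum of the two blocks lies in $\ker B$.

*Remark 4* Requiring $\Psi$ to be invertible does not restore the unrestricted statement. For $K>16S$, take $M=N'=10S$ and $\lambda=1$. Let $A$ be block diagonal, with one block $(8S/K)\mathbf 1_K$ followed by $M-1$ blocks $\mathbf 1_{7K}$. Let $\Psi$ have columns $\mathbf 1_M,\varepsilon e_2,\dots,\varepsilon e_M$, where $(e_i)$ is the canonical basis.

For $\varepsilon=0$, the columns of $A_r^1$ have disjoint supports. Each has strictly less than half of its energy on any $3K,3S$-sparse support. The orthogonal projection $\Pi$ onto $\mathrm{Im}\,A_r^1$ thus satisfies $\|\Pi z\|_2^2<1/2$ for all $3K,3S$-sparse unit vectors $z$. By continuity and compactness, this persists for small $\varepsilon>0$, and $\Psi$ is then invertible. An orthonormal basis of $(\mathrm{Im}\,A_r^1)^\perp$ gives an annihilator with the RIP, as above. The first column of $A_r^1$ violates the NCP, with mass $9S$ on each side.

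## 5 Application to classical sparse recovery

With a single block, Lemma 1 gives the exact recovery bound of Cai and Zhang (2014), which they show to be sharp when $n\ge k/3$. The shorter argument therefore costs nothing in the constant. The choice of the head below is theirs.

**Proposition 2** *Let $k,n\ge1$ be integers and $0<\rho<\sqrt{n/(n+k)}$. Suppose that $\left|\|\Phi z\|_2^2-\|z\|_2^2\right|\le\rho\|z\|_2^2$ for every $(k+n)$-sparse $z$. Then $\|x_T\|_1<\|x_{T^c}\|_1$ for every nonzero $x\in\ker\Phi$ and every $T$ with $|T|\le k$.*

*Proof* Suppose that this fails for some $x$ and $T$, and let $\alpha=\|x_T\|_1/n>0$. Form $H$ by adding to $T$ the other coordinates where $|x_i|>\alpha$, and let $r$ be their number. Then $\|t\|_\infty\le\alpha$ and $\|t\|_1\le(n-r)\alpha$. In particular, $r\le n$.

We apply Lemma 1 with $E=I-\Phi^{\mathsf T}\Phi$, $n_1=n-r$ and an empty second block:
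$$(\rho^{-2}-1)\|h\|_2^2\le n\alpha^2=\frac{\|x_T\|_1^2}{n}\le\frac kn\|h\|_2^2 .$$
Hence $\rho^2\ge n/(n+k)$, a contradiction. □

## 6 Conclusion

We reduced the characterization of forgiveness to one triangle inequality, and the RIP condition to one estimate on a greedily chosen vector. At order $3K,3S$ and constant $\delta_*$, the RIP guarantees forgiveness exactly when $1/16<K/S<16$. For any other pair, the guarantee is recovered by multiplying the regularization parameter by $\sqrt{K/S}$.
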